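# The Separation Principle for Prescribed-Time Consensus Tracking with Unknown Triangular Couplings Holds at Every Network Size Exactly up to Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its weakest form, a separation principle says that output feedback is possible whenever state feedback and state observation are. This paper tests that statement for prescribed-time tracking by $N$ followers of order $n$, each measuring its output error relative to the leader. The nonlinearities are unknown, memoryless, time-varying and of linear growth with unknown rate. They may couple the followers according to a known pattern. State feedback and observation are possible exactly for triangular patterns. We prove that output feedback is possible for all triangular patterns and all $N$ if and only if $n\le2$. In that case, decentralized linear controllers and observers can be tuned independently. For $N\ge3$ and $n\ge3$, five linear couplings with unknown time-varying coefficients bounded by $6$ defeat every deterministic causal output feedback, even a centralized nonlinear one. At order three this example is minimal: two followers can always be controlled, in one case by a centralized probing law. The case $N=2$, $n\ge4$ remains open.

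## 1. Introduction

Most output-feedback designs rest on the expectation that a state feedback and an observer can be combined. This is classical for linear systems, and high-gain observers extend it semiglobally to nonlinear ones (Atassi and Khalil, 1999). For a single integrator chain with an unknown lower-triangular nonlinearity of linear growth, linear output feedback is globally stabilizing (Qian and Lin, 2002).

Prescribed-time control has followed the same route, from linear systems (Holloway and Krstić, 2019) to uncertain nonlinear systems (Zhou and Shi, 2021; Zhang et al., 2024) and classes of interconnected systems (Ye et al., 2024; Krishnamurthy et al., 2024). For multi-agent systems (MASs), Chen et al. (2026) use parametric Lyapunov equations (PLEs) to tune the controller and the observer separately at any order. They identify linear growth and knowledge of the leader's model as the conditions behind separation. Their followers have one channel each and are not physically coupled. This leaves a basic question: is separation a consequence of linear growth and triangularity, or can it fail once several chains interact?

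Known negative results do not answer this question. The examples of Mazenc et al. (1994) rely on superlinear growth and finite escape. The coupling condition of $H_\infty$ control (Doyle et al., 1989) concerns dynamic uncertainty of a given size. Converse results in prescribed-time control concern noise (Aldana-López et al., 2023) and gain growth (Abdel Aal et al., 2026).

The obstacle to a converse here is that a memoryless coupling vanishes with the state that drives it. Whenever it acts, it reveals something about that state, and a nonlinear controller can exploit this information. We show that this suffices for two third-order followers, whereas a third follower allows the information to be concealed.

The contributions are as follows.

*i)* For $N\ge3$ and $n\ge3$, we exhibit a pattern for which state feedback and observation tolerate every growth rate, but no deterministic causal output feedback tolerates the rate $6$ (Theorem 4). To our knowledge, this is the first such example with memoryless couplings of linear growth.

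*ii)* For $N=2$ and $n=3$, we solve the output-feedback problem for every triangular pattern, including one to which the usual high-gain weights cannot be assigned (Theorem 3).

*iii)* For $n\le2$, we show that PLE controllers and observers can be tuned independently for every triangular pattern and every $N$ (Theorem 2). Order two is therefore the exact limit of a separation principle valid at every network size.

The positive results assume that every follower has the leader's output, and they do not address denial-of-service (DoS) attacks. The negative result holds even with perfect communication.

*Notations:* $|\cdot|$ is the maximum norm, $\operatorname{sgn}0=1$, and $\alpha(t)=1/(t_f-t)$ on $[0,t_f)$. Differential relations hold almost everywhere.

## 2. Preliminaries

### 2.1. Properties of PLEs

Let $(\mathbf A,B,C)$ be the chain of $n$ integrators, with the input in the last equation and the first state as output.

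**Lemma 1** (see Chen et al., 2026, Lemmas 2 and 3). *For $r,\varrho>0$, the equations*
$$\mathbf A^\top\mathbf P+\mathbf P\mathbf A-\mathbf PBB^\top\mathbf P=-r\mathbf P,\qquad \mathbf A\mathbf Q+\mathbf Q\mathbf A^\top-\mathbf QC^\top C\mathbf Q=-\varrho\mathbf Q$$
*have unique positive-definite solutions $\mathbf P(r)$ and $\mathbf Q(\varrho)$. The $k$th entries of $B^\top\mathbf P(r)$ and $\mathbf Q(\varrho)C^\top$ are constant multiples of $r^{n+1-k}$ and $\varrho^k$, respectively.*

The equations also show that $\mathbf A-\frac12BB^\top\mathbf P$ and $\mathbf A-\frac12\mathbf QC^\top C$ are Hurwitz.

### 2.2. System model

The leader is $\dot\xi_0=\mathbf A\xi_0+f_0(t,\xi_0)$, and the followers are $\dot\xi_i=\mathbf A\xi_i+Bu_i+f_i(t,\xi_0,\ldots,\xi_N)$. Along a leader trajectory, the tracking errors $x_i=\xi_i-\xi_0$ satisfy
$$\dot x_{i,k}=x_{i,k+1}+g_{i,k}(t,x),\qquad y_i=x_{i,1},\qquad 1\le i\le N,\ 1\le k\le n, \tag{1}$$
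where $x_{i,n+1}:=u_i$ and $g_i=f_i-f_0$. A *pattern* $\mathcal E$ is a set of arcs $(j,l)\to(i,k+1)$ with $1\le k,l\le n$.

**Assumption 1.** The function $g$ is measurable in $t$ and continuous in $x$. For a known pattern $\mathcal E$ and an unknown $\theta$,
$$|g_{i,k}(t,x)|\le\theta\sum_{(j,l)\to(i,k+1)\in\mathcal E}|x_{j,l}|. \tag{2}$$

The growth condition of Chen et al. (2026) gives the arcs $(i,l)\to(i,k+1)$ with $l\le k$. Model (1) also describes a single follower with $N$ channels.

A *controller* specifies, for each $\tau<t_f$, which pairs of a continuous measurement and an integrable input on $[0,\tau]$ are allowed. Restrictions of allowed pairs must be allowed. This covers all deterministic causal laws, including dynamic, discontinuous, adaptive and event-triggered ones.

A *solution* is a trajectory of (1) whose measurement and input are allowed on each compact initial interval. A controller is *complete* for a class of couplings if, for each coupling in the class, every solution on $[0,\tau]$ or $[0,\tau)$ with $\tau<t_f$ extends to $[0,t_f)$. This includes existence from every initial state. Uniqueness is not required.

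**Definition 1.** The *output-feedback problem* for $\mathcal E$ is solvable if one complete controller measuring $y$ has the following property. For each $\theta$, there is a bounded function $\varphi$, tending to zero as $t\to t_f$, such that all solutions under (2) satisfy
$$|x(t)|\le\varphi(t)|x(0)|. \tag{3}$$
The *state-feedback problem* is defined in the same way with $x$ measured. The *observer problem* is solvable if there are continuous gains $L_i(t)$ such that, for each $\theta$, a bound (3) holds for
$$\dot e_i=(\mathbf A-L_i(t)C)e_i+g_i(t,e). \tag{4}$$

Equation (4) is the error equation of an observer that contains a copy of an incrementally bounded nonlinearity.

**Definition 2.** The *separation principle holds for $(N,n)$* if the output-feedback problem is solvable for every pattern for which the other two problems are solvable.

### 2.3. Graph theory

The graph of $\mathcal E$ has the nodes $(i,k)$, $1\le k\le n+1$. Its arcs are those of $\mathcal E$ together with the chain arcs $(i,k)\to(i,k+1)$. The pattern is *triangular* if this graph has no directed cycle. Equivalently, there is a numbering $\pi$ of the nodes by $1,\ldots,N(n+1)$ that increases along all arcs. Each $g_{i,k}$ is then bounded by variables preceding the virtual control $x_{i,k+1}$.

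*Weights* are real numbers $w_{i,k}$ that increase strictly along all arcs. Their *slopes* are $\kappa_{i,k}=w_{i,k+1}-w_{i,k}$. Weights are *arithmetic* if $\kappa_{i,k}=\kappa_i$ does not depend on $k$. Assigning such weights is a classical high-gain technique; see Hammouri et al. (2010).

In the designs below, weights are scaled to increase by at least $2$ along each arc. Put $\bar x_{i,k}=\alpha^{-w_{i,k}}x_{i,k}$, and let $\bar x$ collect the entries with $k\le n$. Since $\dot\alpha=\alpha^2$, (1) and (2) give
$$\dot{\bar x}_{i,k}=\alpha^{\kappa_{i,k}}\big(\bar x_{i,k+1}+O(\alpha^{-1})|\bar x|\big)\quad\text{as }t\to t_f, \tag{5}$$
uniformly over all couplings with a given $\theta$.

**Lemma 2.** *Let $W=\max_\nu W_\nu$ for finitely many nonnegative, locally absolutely continuous functions. Suppose that on $[t_*,t_f)$,*
$$\dot W_\nu\le\rho_\nu(t)\big(-W_\nu+\tfrac34W\big),\qquad\rho_\nu\ge c\alpha^2,\quad c>0.$$
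*Then $W(t)\le W(t_*)e^{-c(\alpha(t)-\alpha(t_*))/4}$.*

**Proof.** Almost everywhere, $\dot W=\dot W_\nu$ for an index attaining the maximum. Hence $\dot W\le-c\alpha^2W/4$. ∎

In each application, $t_*$ depends only on $\theta$ and the design, and Gronwall's inequality covers $[0,t_*]$. The exponential dominates all powers of $\alpha$, so (3) follows for both states and inputs.

### 2.4. Prescribed-time state feedback and observer

**Theorem 1** *(State feedback and observation). The state-feedback problem is solvable if and only if $\mathcal E$ is triangular. The same holds for the observer problem.*

**Proof.** **Part 1: state feedback.** Take $w_{i,k}=3^{\pi(i,k)}$. Successive slopes in each chain increase by at least one. Define
$$z_{i,k}=\sum_{l\le k}\bar x_{i,l},\qquad u_i=-\alpha^{w_{i,n+1}}z_{i,n},$$
so that $z_{i,n+1}=0$. By (5),
$$\dot z_{i,k}=\alpha^{\kappa_{i,k}}\big(z_{i,k+1}-z_{i,k}+O(\alpha^{-1})|z|\big).$$
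Lemma 2 applies to $W_{i,k}=2^k|z_{i,k}|$.

**Part 2: observer.** Take $w_{i,k}=-3^{N(n+1)-\pi(i,k)}$. Successive slopes now decrease by at least one. Let the $k$th entry of $L_i$ be $\alpha^{w_{i,k+1}-w_{i,1}}$. Put $\bar e_{i,k}=\alpha^{-w_{i,k}}e_{i,k}$, $\bar e_{i,n+1}=0$ and $z_{i,k}=\bar e_{i,k}-\bar e_{i,k+1}$. Then
$$\dot z_{i,k}=\alpha^{\kappa_{i,k}}\big(-z_{i,1}-\cdots-z_{i,k}+O(\alpha^{-1})|z|\big).$$
Lemma 2 applies to $W_{i,k}=3^{-k}|z_{i,k}|$.

**Part 3: necessity.** Fix a cycle. Its nodes have positions between $2$ and $n$.

For each chain $j$ meeting the cycle, let $l_j$ be the highest position on it. The cycle leaves $(j,l_j)$ by an arc of $\mathcal E$ to some $(i,k+1)$ with $k<l_i$. Put $\psi_l(t)=(-1-t)^{l-1}/(l-1)!$. Starting from $g=0$, add $-(\psi_{l_j-1}/\psi_k)x_{j,l_j}$ to $g_{i,k}$ for each such $j$. These coefficients are bounded on $[0,t_f]$. The nonzero functional $\sum_j\sum_{l<l_j}\psi_lx_{j,l}$ is then constant under every input, which excludes (3).

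Next let $l_i$ be the lowest position of chain $i$ on the cycle. It is entered by an arc of $\mathcal E$ from a cycle node $(j,l)$. Define $e^*_{i,k}=(1+t)^{n-k}/(n-k)!$ for $l_i\le k\le n$, and let all other entries vanish. Take $g_{i,l_i-1}(t,e)=-(e^*_{i,l_i}/e^*_{j,l})e_{j,l}$ and all other couplings zero. Then $e^*$ has zero output and solves (4) for every gain. It does not tend to zero. ∎

**Remark 1.** Theorem 1 is preparatory. It is a prescribed-time counterpart of multi-input backstepping (Liu et al., 1999) and of strong structural controllability and observability (Reissig et al., 2014).

## 3. Prescribed-time consensus tracking via a separation principle

### 3.1. Observer-based controller

Given arithmetic weights, consider
$$u_i=-\tfrac12B^\top\mathbf P(r_i)\hat x_i,\qquad \dot{\hat x}_i=\mathbf A\hat x_i+Bu_i+\tfrac12\mathbf Q(\varrho_i)C^\top(y_i-C\hat x_i), \tag{6}$$
where $\hat x_i(0)=0$, $r_i=\gamma_{ci}\alpha^{\kappa_i}$ and $\varrho_i=\gamma_{oi}\alpha^{\kappa_i}$.

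**Theorem 2** *(Independent tuning). If $\mathcal E$ has arithmetic weights, then (6) solves the output-feedback problem for all $\gamma_{ci},\gamma_{oi}>0$. Every triangular pattern has arithmetic weights when $n\le2$ or $N=1$.*

**Proof.** Scale $\hat x_i$ in the same way as $x_i$, and stack the two scaled vectors in $z_i$. Lemma 1 and (5) give
$$\dot z_i=\alpha^{\kappa_i}\big(\mathbf H_iz_i+O(\alpha^{-1})|z|\big).$$
Here $\mathbf H_i$ is the nominal closed-loop matrix for the constant parameters $\gamma_{ci},\gamma_{oi}$. It is Hurwitz by linear separation. Lemma 2 applies with $W_i$ the square root of a strict quadratic Lyapunov function of $\mathbf H_i$.

If $n=1$ or $N=1$, take $w_{i,k}=2k$. If $n=2$, take $w_{i,k}=2\pi(i,2)+6N(k-2)$. Every arc either raises the position or joins two nodes of position $2$, so these are weights. ∎

### 3.2. Probing controller for two third-order followers

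Let $N=2$ and $n=3$. In the numbering of a triangular pattern, we may put the nodes of position $1$ first and those of position $4$ last. We may also enlarge the pattern to contain all forward arcs. Up to exchanging the followers, the middle nodes have three possible orders.

| Order of the middle nodes | Arithmetic weights $w_1;\ w_2$ |
|---|---|
| $(1,2),(2,2),(1,3),(2,3)$ | $(0,2,4,6);\ (1,3,5,7)$ |
| $(1,2),(2,2),(2,3),(1,3)$ | $(0,4,8,12);\ (3,5,7,9)$ |
| $(1,2),(1,3),(2,2),(2,3)$ | none |

In the last row, $w_{2,1}<w_{1,2}<w_{1,3}<w_{2,2}$ forces $\kappa_2>\kappa_1$, while $w_{1,3}<w_{2,2}<w_{2,3}<w_{1,4}$ forces the opposite. On short time intervals, this pattern reduces to
$$\begin{aligned}a_1'&=a_2+d_1,&a_2'&=a_3+d_2,&a_3'&=u+d_3,\\ b_1'&=b_2+d_4,&b_2'&=b_3+d_5,&b_3'&=v+d_6,\end{aligned} \tag{7}$$
where the prime denotes $d/ds$ and
$$|d_1|\le\theta|b_1|+\Delta,\quad|d_3|\le\theta|b_3|+\Delta,\quad|d_4|\le\theta|a_3|+\Delta,\quad|d_2|,|d_5|,|d_6|\le\Delta. \tag{8}$$

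The controller below varies the unmeasured state $a_3$ until its effect on $b_1$ is acceptable. The idea of discarding candidates that fail a measured test comes from unfalsified control (Safonov and Tsao, 1997).

**Lemma 3.** *For each $\theta\ge1$ there is $c_0$ with the following property. Given $0<\eta\le1/(6\theta)$, there are $\Delta>0$ and a causal law measuring $(a_1,b_1)$ such that, under (7)–(8),*
$$|(a,b)(0)|\le1\quad\Longrightarrow\quad|(a,b)(5)|\le c_0\eta.$$
*Its inputs are piecewise constant, with a bound independent of the measurements.*

**Proof.** Choose $K\ge1$ so that $\Gamma=K+1+3\theta$ satisfies $2\Gamma e^{-K/2}\le\eta$. Choose $c_1,\ldots,c_J\in[-7,7]$ so that every point of this interval is within $\eta/4$ of one of them. Put
$$V=24\theta(4K\Gamma+4\Gamma+1),\quad\mu=\frac{\eta}{2V},\quad n_0=\frac5\mu+2J+4,\quad Z=V+2+\theta(2Vn_0+10).$$
The number $\Delta$ is chosen last, sufficiently small and with $\Delta^{-1/2}$ an integer. Constants in $O(\cdot)$ depend only on $\theta$ and $\eta$.

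**Step 1: elementary actions.** The controller integrates $\hat a_3'=u$, $\hat b_2'=\hat b_3$ and $\hat b_3'=v$ from zero. Define the offsets $\chi=a_3-\hat a_3$ and $\lambda=b_2-\hat b_2$. On $[0,5]$,
$$b_3-\hat b_3=b_3(0)+O(\Delta),\qquad\lambda(s)=b_2(0)+b_3(0)s+O(\Delta),\qquad|\lambda|\le7. \tag{9}$$

A *tick* is an interval of length $\Delta^2$. In one tick, a constant $u$ *sets* $\hat a_3$ to any chosen value in $[-Z,Z]$. Likewise, opposite constant values of $v$ on the two halves of a tick *set* $\hat b_2$ to any chosen value in $[-V,V]$. This returns $\hat b_3$ to zero and contributes at most $2V$ to $\int|\hat b_3|$. Except in Step 5, the inputs are otherwise zero.

The procedure sets $\hat b_2$ at most $n_0$ times. Up to the last action in Step 5, (8) therefore gives $|\chi|\le Z-V$. Consequently $a$, $b_1$, $b_2$, $a_1'$, $a_2'$ and $b_1'$ are $O(1)$. Moreover, $\chi'=O(1)$ except while $\hat b_2$ is being set.

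**Step 2: scans.** A *scan* has a sign $\sigma$, a target slope $\beta$ and a tolerance $\gamma\in(0,V]$ independent of $\Delta$. It lasts for time $\Delta$. Put $\ell=\gamma/(12\theta)$, and list the levels $\sigma(Z-j\ell)$, $j=0,1,\ldots$, that lie in $[-Z,Z]$.

The scan sets $\hat a_3$ to the first level. It holds a level as long as the mean slope of $b_1$ over each tick is within $\gamma$ of $\beta$. After a violation, it sets the next level. If no level remains, the scan *fails* and ends.

Only $O(1)$ ticks are spent on settings and violations. Throughout any scan starting at $s_0$, it follows that
$$|b_1(s)-b_1(s_0)-\beta(s-s_0)|\le\gamma(s-s_0)+O(\Delta^2). \tag{10}$$
Scans also have the following property.

**(S)** *If $|b_2-\beta|\le\gamma/2$ throughout a scan, then the scan does not fail, and $\sigma a_3\ge\ell$ after its first tick.*

Indeed, some level satisfies $\sigma(\hat a_3+\chi(s_0))\in[2\ell,3\ell]$. Since $\chi$ varies by $O(\Delta)$, at that level we have $\ell\le\sigma a_3\le4\ell$ and
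$$|b_1'-\beta|\le\gamma/2+4\theta\ell+\Delta\le\gamma.$$
This level is never rejected, and earlier levels give larger values of $\sigma a_3$.

**Step 3: steering.** Suppose that this phase starts with $|a_1|,|a_2|,|b_1|\le1$, and count time from its start. It consists of blocks. Each block sets $\hat b_2$ to $\beta=-V\operatorname{sgn}b_1$ and then runs $\lceil\mu/\Delta\rceil$ scans with this target and $\gamma=V/2$.

Put $\psi=a_2+Ka_1$. Before each scan, form $\hat\psi$ by replacing $a_2$ with the mean slope of $a_1$ over the preceding tick, and use $\sigma=-\operatorname{sgn}\hat\psi$. Then
$$|\hat\psi-\psi|\le\theta|b_1|+O(\Delta).$$
The phase ends at the first time $s\ge1$ with $b_1(s)=0$.

By (9), property (S) applies to all these scans. By (10), in each block $b_1$ moves in the direction of $\beta$ at a mean speed between $V/2$ and $3V/2$, up to a displacement $O(\Delta)$. Since $V\mu=\eta/2$, we get $|b_1|\le2$ throughout and $|b_1|\le\eta$ for $s\ge1/8$. Each complete block without a zero of $b_1$ reduces $|b_1|$ by at least $\eta/4-O(\Delta)$. The phase therefore ends before $s=3/2$.

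We have
$$a_1'=-Ka_1+\psi+d_1,\qquad\psi'=a_3+d_2+Ka_1'. \tag{11}$$
As long as $|\psi|\le\Gamma$, the first equation gives $K|a_1|\le2\Gamma$ and $|a_1'|\le4\Gamma$. Here $\ell=4K\Gamma+4\Gamma+1$, so (S) gives $\sigma\psi'\ge4\Gamma$ after the first tick of each scan.

If a scan starts with $|\psi|\ge\theta|b_1|+\sqrt\Delta$, then $|\psi|$ has decreased by at least $3\Gamma\Delta$ when the next scan starts. In all cases, $\psi$ changes by $O(\Delta)$ between consecutive starts. Hence $|\psi|<\Gamma$ throughout, and $|\psi|\le\theta\eta+2\sqrt\Delta$ for $s\ge1/2$. Using (11) and the choice of $K$, the phase ends with
$$|a_1|,|a_2|\le5\theta\eta,\qquad b_1=0.$$

**Step 4: braking.** A *trial* $(c,\gamma,\tau)$ sets $\hat b_2=-c$ and then runs scans with $\sigma=1$, $\beta=0$ and tolerance $\gamma$ for time $\tau$. It is abandoned if a scan fails.

Run the trials $(c_j,\eta,\tau_j)$, where $\tau_j=2^j\sqrt\Delta$, until one is completed. Their total duration is $O(\sqrt\Delta)$. By (9), some $c_j$ gives $|b_2|\le\eta/2$. By (S), some trial is therefore completed, possibly one with a different index.

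On the completed trial $j$, summing (10) gives $|b_1|\le3\eta\tau_j$. Write its scanning interval as $[s_0-T,s_0+T]$, where $T=\tau_j/2$. Then
$$\begin{aligned}a_1(s_0+T)-2a_1(s_0)+a_1(s_0-T)={}&\int_{-T}^T(T-|r|)(\hat a_3+\chi+d_2)(s_0+r)\,dr\\&+\int_0^T\big(d_1(s_0+r)-d_1(s_0-r)\big)\,dr.\end{aligned} \tag{12}$$
The last integral is bounded in modulus by $12\theta\eta T^2+2T\Delta$. The kernel $T-|r|$ has integral $T^2$, and $\chi$ varies by $O(\sqrt\Delta)$. Thus (12) determines $\chi$ within $12\theta\eta+O(\sqrt\Delta)$.

Set $\hat a_3$ to minus this estimate, projected onto $[-Z,Z]$. Then $|a_3|\le13\theta\eta$. The mean slope of $b_1$ over one further tick now determines $\lambda$ within $14\theta^2\eta$. Let $c_*$ be that estimate, projected onto $[-7,7]$.

Run a final trial $(c_*,\gamma_*,2^{J+1}\sqrt\Delta)$ with $\gamma_*=30\theta^2\eta$. It is completed by (S). Apply (12) to it, with $\gamma_*$ in place of $\eta$, and set $\hat a_3$ once more. Since braking takes time $O(\sqrt\Delta)$, we obtain
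$$|a_1|,|a_2|\le6\theta\eta,\quad|b_1|\le\eta,\quad|b_2|\le\gamma_*/2,\quad|a_3|\le13\theta\gamma_*. \tag{13}$$

**Step 5: the remaining state.** By (13), Steps 3 and 4 can be performed a second time. Let the two passes end at $s_1$ and $s_2$, so that $s_1+1\le s_2\le4$. At both times, $-\hat b_2$ equals $\lambda$ within $\gamma_*/2$. By (9), their difference quotient determines $b_3(0)$ within $\gamma_*+O(\Delta)$.

One tick of constant $v$ moves $\hat b_3$ to minus this estimate, projected onto $[-1,1]$. All six states are now bounded by $\eta$ times a constant depending only on $\theta$. Apply zero input until $s=5$. Gronwall's inequality, with $\Delta\le\eta$, gives the assertion.

For measurements inconsistent with the hypotheses, switch the inputs off if the procedure cannot continue or time $5$ is reached. All targets lie in fixed intervals, so the inputs are uniformly bounded. ∎

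**Theorem 3** *(Separation for two third-order followers). For $N=2$ and $n=3$, the output-feedback problem is solvable for every triangular pattern by a controller using both outputs. Its inputs also satisfy a bound of the form (3).*

**Proof.** By Theorem 2, only the last row of the table remains. For $\omega\ge1$, rescale time by $ds=\omega\,dt$ and put
$$a_l=\omega^{1-l}x_{1,l},\quad b_l=\omega^{-l}x_{2,l},\quad u=\omega^{-3}u_1,\quad v=\omega^{-4}u_2,\quad X=(a,b).$$
The scaled system satisfies (2) with the same pattern and the same $\theta$. It also satisfies (7)–(8) with $6\theta|X|/\omega$ in place of $\Delta$.

**Part 1: one stage for $\theta\le j$.** Fix an integer $j\ge1$. Apply zero input on $[0,1]$, and let $Y$ be the maximum of $|(a_1,b_1)|$ there. There are constants $M',M''$, depending only on $j$, such that
$$|X(1)|\le R:=M'Y\le M''|X(0)|.$$

The second inequality follows from Gronwall's inequality. For the first, the zero-input trajectories obeying the differential inequalities (1)–(2) with $|X(0)|=1$ form a compact subset of $C[0,1]$. If $Y=0$, then $x_{i,k+1}=\dot x_{i,k}-g_{i,k}$ and induction along the numbering give $X\equiv0$. Hence $Y$ has a positive minimum on this set, and the inequality follows by homogeneity.

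On $[1,6]$, apply the law of Lemma 3 for the rate $j$ to the outputs divided by $R$, and multiply its inputs by $R$. Use zero input if $R=0$. Choose $\eta$ so that $c_0\eta M''\le1/2$.

Gronwall's inequality bounds $|X|/R$ independently of $\omega$. Thus $X/R$ satisfies (8) once $\omega$ exceeds some $\omega_j^*\ge1$. For some $M_j$, we then have
$$|X(6)|\le\tfrac12|X(0)|,\qquad|X|+|u|+|v|\le M_j|X(0)|\quad\text{on }[0,6]. \tag{14}$$
If $\theta>j$, the inputs and states are still bounded by a $\theta$-dependent multiple of $|X(0)|$.

**Part 2: unknown $\theta$.** Put $t_k=t_f(1-1/k)$ and $\omega_k=6/(t_{k+1}-t_k)$ for $k\ge1$. On $[t_k,t_{k+1})$, run a stage with scale $\omega_k$. Use the largest $j\le k$ satisfying $M_j\le k$ and $\omega_j^*\le\omega_k$, and use zero input if there is none.

These indices tend to infinity, so (14) holds at all sufficiently late stages. Increasing $\omega$ does not increase $|X|$. On stage $k$, the original states and inputs are therefore bounded by a $\theta$-dependent multiple of $k\omega_k^42^{-k}|x(0)|$. This tends to zero because $\omega_k=O(k^2)$.

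The inputs switch finitely often on compact subintervals of $[0,t_f)$. Together with linear growth, this gives completeness. ∎

## 4. From two followers to three

### 4.1. A triangular coupling with a hidden transfer

Let $N\ge3$ and $n\ge3$. Consider
$$\begin{gathered}g_{1,1}=\delta_1(t)x_{3,3},\qquad g_{2,1}=\delta_2(t)x_{1,1},\qquad g_{2,3}=\delta_3(t)x_{1,3},\\ g_{3,1}=\delta_4(t)x_{1,1},\qquad g_{3,2}=\delta_5(t)x_{2,3},\end{gathered} \tag{15}$$
with all other couplings zero. Coefficients are *admissible* if they are measurable and bounded by $6$ in modulus.

The pattern is triangular. List the nodes of position $1$ first, then
$$(2,2),\ (3,2),\ (2,3),\ (3,3),\ (1,2),\ (1,3),$$
and then the remaining nodes by increasing position.

Write $m=x_{1,1}$, $\beta=x_{1,2}$ and $p=x_{3,2}$. The relevant equations are
$$\begin{aligned}\dot m&=\beta+\delta_1x_{3,3},&\dot\beta&=x_{1,3},\\ \dot y_2&=x_{2,2}+\delta_2m,&\dot x_{2,2}&=x_{2,3},&\dot x_{2,3}&=x_{2,4}+\delta_3\dot\beta,\\ \dot y_3&=p+\delta_4m,&\dot p&=x_{3,3}+\delta_5x_{2,3}.\end{aligned} \tag{16}$$

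The next lemma converts a maneuver of follower 1 into an increase of $p$ that no output detects. Comparing trajectories with identical outputs is a standard device. What matters here is that the hidden motion leaves $x_{3,3}$ unchanged, so probing as in Section 3.2 cannot expose it.

**Lemma 4.** *Consider a solution on $[0,t_1]$ with admissible coefficients, where $\delta_2=\cdots=\delta_5=0$ on $[t_0,t_1]$. Put*
$$\zeta(t)=\int_{t_0}^t\big(\beta(s)-\beta(t_0)\big)\,ds.$$
*Suppose that $|\zeta|<|m|$ on $[t_0,t_1)$ and $|\zeta(t_1)|=|m(t_1)|=M$. Then $\delta_2,\ldots,\delta_5$ can be replaced on $[t_0,t_1]$ by piecewise continuous admissible coefficients that give a solution with the following properties:*

1. *It agrees with the original solution up to $t_0$.*
2. *Its inputs and all its states other than $x_{2,2}$, $x_{2,3}$ and $p$ are unchanged.*
3. *Its state $\tilde p$ satisfies $\tilde p\ge p$ and $\tilde p(t_1)=p(t_1)+3M$.*

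**Proof.** If $M=0$, change nothing. Otherwise $m$ has no zero on $[t_0,t_1]$.

**Step 1: follower 2.** For $\sigma=\pm1$, define on this interval
$$x^\sigma_{2,2}=x_{2,2}+6\sigma\zeta,\quad x^\sigma_{2,3}=x_{2,3}+6\sigma\dot\zeta,\quad\delta_2=-\frac{6\sigma\zeta}{m},\quad\delta_3=6\sigma.$$
These coefficients are admissible. Since $\zeta(t_0)=\dot\zeta(t_0)=0$ and $\ddot\zeta=\dot\beta$, both choices satisfy the second line of (16) with the original $y_2$ and $x_{2,4}$.

Let $t'$ be the last time in $[t_0,t_1]$ at which $|\zeta|=M/2$. On $[t',t_1]$ we have $|m|\ge|\zeta|\ge M/2$. The increments of $x^+_{2,2}$ and $x^-_{2,2}$ over this interval differ by $6M$ in modulus. Fix a sign $\sigma$ for which the increment has modulus at least $3M$.

**Step 2: follower 3.** By continuity, there are $[t_a,t_b]\subset[t',t_1]$ and $\sigma'=\pm1$ such that
$$h(t)=\sigma'\big(x^\sigma_{2,2}(t)-x^\sigma_{2,2}(t_a)\big)$$
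stays in $[0,3M]$ on $[t_a,t_b]$ and equals $3M$ at $t_b$. Extend $h$ by $0$ before $t_a$ and by $3M$ after $t_b$. Put
$$\tilde p=p+h,\qquad\delta_4=-h/m,\qquad\delta_5=\sigma'\mathbf 1_{[t_a,t_b]}.$$
Since $|m|\ge M/2$ wherever $h\ne0$, we have $|\delta_4|\le6$. The third line of (16) holds with the original $y_3$ and $x_{3,3}$.

The equations of all remaining states are unaffected. The measurements and inputs are the original ones, so the controller allows the new trajectory. ∎

### 4.2. Failure of consensus tracking by output feedback

**Theorem 4** *(Failure of the separation principle). Let $N\ge3$, $n\ge3$, $t_f>0$ and $0<\varepsilon<1$. Consider any controller that measures $y$ and is complete for (15) with admissible coefficients. Let $x_{3,2}(0)=1$, with all other initial errors zero. Then there are admissible coefficients, piecewise continuous on $[0,t_f)$, and a solution satisfying*
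$$x_{3,2}(t)+2|x_{1,1}(t)|\ge1-\varepsilon\qquad\text{for all }t\in[0,t_f). \tag{17}$$

**Proof.** Put $\nu=\varepsilon/t_f$. We construct the solution in rounds and show that
$$p(t)+2|m(t)|\ge1-\nu t. \tag{18}$$
Each round starts at a time $\tau$ with
$$p(\tau)-|m(\tau)|\ge1-\nu\tau. \tag{19}$$
This holds at $\tau=0$.

**Part 1: one round.** Let $\varsigma=\operatorname{sgn}\beta(\tau)$. Extend the solution to $[0,t_f)$ with $\delta_1=-\varsigma$ and $\delta_2=\cdots=\delta_5=0$ after $\tau$. By (16) and (19), the function $\Phi=p+\varsigma m$ satisfies
$$\dot\Phi=\varsigma\beta,\qquad\Phi(\tau)\ge1-\nu\tau.$$

Let $t_0>\tau$ be the first time at which $\varsigma\beta=-\nu$. Until then $\Phi\ge1-\nu t$, which implies (18). If there is no such time, the construction is finished.

Otherwise define $\zeta$ as in Lemma 4, and let $t_1\ge t_0$ be the first time at which $|\zeta|=|m|$. From $t_0$ until then, $\dot\Phi=-\nu+\varsigma\dot\zeta$. Hence
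$$\Phi(t)\ge1-\nu t-|\zeta(t)|\ge1-\nu t-|m(t)|,$$
which again implies (18). If there is no such $t_1$, the construction is finished.

Otherwise truncate the solution at $t_1$ and apply Lemma 4. The modification preserves (18). With $M=|m(t_1)|$, it gives
$$\tilde p(t_1)-M=p(t_1)+2M\ge1-\nu t_1.$$
Thus (19) holds at $t_1$, where the next round starts. Later rounds do not alter the trajectory before $t_1$.

**Part 2: exclusion of Zeno behavior.** Suppose that the rounds accumulate at some $\tau^*<t_f$. Their concatenation is a solution on $[0,\tau^*)$ with admissible coefficients, which we extend by zero. By completeness, this solution extends beyond $\tau^*$, so $\beta$ has a limit there. But $\beta$ varies by at least $\nu$ in every round, a contradiction.

The construction therefore covers $[0,t_f)$, with finitely many rounds on each compact subinterval. Inequality (17) follows from (18). ∎

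**Corollary 1** *(The order threshold). For a given $n$, the separation principle holds for every $N$ if and only if $n\le2$. For $n=3$, it holds if and only if $N\le2$.*

**Proof.** By Theorem 1, the patterns to be considered are exactly the triangular ones. Theorems 2 and 3 give the positive statements. Pattern (15) is triangular, and (17) contradicts (3). ∎

The following table summarizes when the principle holds.

| | $n\le2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $N=1$ | holds | holds | holds |
| $N=2$ | holds | holds | open |
| $N\ge3$ | holds | **fails** | **fails** |

**Remark 2.** In Theorem 4 the leader may rest at the origin, with its state and model known to all followers. By Lemma 4, the controller may also measure every state except $x_{2,2}$, $x_{2,3}$ and $x_{3,2}$. A communication graph, a triggering rule or a given DoS sequence only restricts the controller, so the theorem covers these settings. Since $t_f$ is arbitrary and the bound $6$ does not depend on it, asymptotic convergence that is uniform in the coefficients is impossible too.

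**Remark 3.** Chen et al. (2026) stress the role of model knowledge in separation. Their uncoupled pattern has arithmetic weights, so (6) handles it without a model once the leader's output is available. For general triangular patterns, knowledge of the couplings is decisive. Suppose that $g$ is known and satisfies the incremental version of (2). An observer containing $g$, with the gains of Theorem 1, recovers $x$ by time $t_f/2$ under zero input. A copy of the model then keeps the estimate exact while state feedback is applied. Theorem 4 shows that no growth of the gains can replace this knowledge.

## 5. Examples

### 5.1. Three kinds of coupling

For $N=n=3$, system (15) contains output couplings ($\delta_2,\delta_4$), a matched coupling ($\delta_3$) and a one-way cascade from follower 2 through follower 3 to follower 1 ($\delta_5,\delta_1$). If any one kind is removed, arithmetic weights exist.

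| Kind removed | $w_1$ | $w_2$ | $w_3$ |
|---|---|---|---|
| output | $(9,10,11,12)$ | $(0,4,8,12)$ | $(7,8,9,10)$ |
| matched | $(0,5,10,15)$ | $(1,2,3,4)$ | $(2,3,4,5)$ |
| cascade | $(1,2,3,4)$ | $(1,2,3,4)$ | $(1,2,3,4)$ |

Thus the linear controller (6) handles any two kinds at every growth rate. By Theorem 4, no controller handles all three at rate $6$.

### 5.2. Large networks

Fix $n\ge3$. Choose a numbering uniformly among those compatible with the chain arcs, and let the pattern contain all forward arcs. State feedback and observation are always possible.

The orders induced on disjoint triples of followers are independent. Each contains the five arcs of (15) with a probability $p_n>0$. The output-feedback problem is therefore solvable with probability at most $(1-p_n)^{\lfloor N/3\rfloor}$. In a large network, separation fails for almost all of these patterns.

## 6. Conclusion

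For unknown memoryless couplings of linear growth, the separation principle for prescribed-time tracking holds at every network size exactly up to order two. At order three, probing preserves it for two followers, and three followers suffice to break it for all deterministic causal controllers. Two questions remain open: the case of two followers of order at least four, and a criterion for individual patterns. Theorem 3 shows that the existence of arithmetic weights is not such a criterion.
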